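\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Adversarial Attacks on Redundant Observations:\\ A Clarke--Barron Formula and the Cost of Feature Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much information about a label $U\in\R^m$ survives when an attacker perturbs $n$ conditionally independent observations of it within a fixed total squared-error budget. We prove that the smallest mutual information is $\frac m2\log n$ plus a constant plus $o(1)$, give a single-letter formula for the constant, and construct matching attacks and defenses. This is an adversarial counterpart of the Clarke--Barron formula. It needs neither densities nor finite Fisher information, and it covers data produced by smooth generators. When the Fisher information is infinite, every positive budget destroys an unbounded amount of information. We then prove a form of the ``feature compression'' hypothesis: under smooth additive noise, every scalar feature that is efficient on clean data retains strictly less information under attack than the raw data, unless the noise is Gaussian. For the same noise models we also solve the problem for an attacker who does not know the label. In that case the classical score remains the optimal feature exactly up to an explicit critical budget.
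\end{abstract}

\section{Introduction}

Small perturbations of the input can change the decisions of accurate learning systems \cite{szegedy}. To separate the faults of a particular system from those of the task, Yi, Mudumbai and Xu \cite{ymx} proposed to call an attack optimal when it minimizes the mutual information between the label and the perturbed data. They derived such attacks for a Gaussian label in Gaussian noise and for linear images of a Gaussian vector. They drew two conclusions. First, many independent observations of a label are much harder to attack than one. Second, this supports the feature compression hypothesis \cite{xie}, which attributes adversarial fragility to keeping only the few features needed on clean data. Their evidence for both conclusions comes from Gaussian models.

Without an attacker, the value of redundancy is classical. If $X=(X_1,\dots,X_n)$ is a sample from a regular model with parameter $U\in\R^m$ and Fisher information matrix $J_U$, the Clarke--Barron formula \cite{cb90,cb94} states that
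\begin{equation}\label{eq:cb}
I(U;X)=\frac m2\log\frac{n}{2\pi e}+h(U)+\frac12\Ex\log\det J_U+o(1).
\end{equation}
In this paper we find the formula that replaces \eqref{eq:cb} under the optimal attack. The total budget $D$ is fixed, so a typical observation moves by only $\sqrt{D/n}$. At this scale the attack and the sampling noise have effects of the same order.

The main difficulty is to construct the attack. Misleading one estimator is easy, but mutual information charges the attacker for every trace of the label left anywhere in the sample. If the observations lie on a manifold that depends on the label, a careless attack can leave infinite information. Our attack amplifies a random fluctuation of the sample into a false label $V$. It then moves the sample so that, apart from an event of small probability, its whole joint law depends on the true label only through $V$.

The optimization problem of \cite{ymx} is also the privacy--utility tradeoff of \cite{calmon}, and Wang et al.\ \cite{wang} showed that it gives the value of robust learning under logarithmic loss. The closest quantitative results concern estimation. Chao and Dobriban \cite{chao} found exact minimax risks under coordinated perturbations for location and linear models over moment classes of noise. Their least favorable attack pushes the sample mean away from the truth, and error amplification extends this idea. Following \cite{lizhao,gjs}, Jaffe, Yang, Garc\'ia Trillos and Sen \cite{jygs} determined the tradeoff between the variance of an unbiased estimator and its sensitivity to infinitesimal perturbations. They split the derivative of the model into a reweighting and a transport, as in Hellinger--Kantorovich geometry \cite{lms}, and we use a matrix form of that splitting. The gradient norm as a measure of sensitivity also appears in \cite{bartl}. Variational Fisher information and neighborhoods of radius $n^{-1/2}$ come from robust statistics \cite{huber,rieder}. To our knowledge, no earlier work gives the analogue of \eqref{eq:cb} under attack for non-Gaussian models.

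Our contributions are the following.
\begin{itemize}
\item We determine the minimum mutual information up to $o(1)$, for labels and observations of any fixed dimensions, in regular and singular models alike (Theorem \ref{thm:main}). Infinite Fisher information makes an unbounded loss unavoidable (Corollary \ref{cor:fragile}).
\item We prove that compressing the data to any efficient estimator of a scalar label costs robustness, unless the score satisfies an eigenfunction equation (Theorem \ref{thm:compress}). For additive noise, the Gaussian model is the only exception.
\item For additive noise, we determine the minimum mutual information when the attacker does not know the label, and we locate a threshold at which the optimal feature changes (Theorem \ref{thm:blind}).
\end{itemize}
These results concern information limits as $n\to\infty$. We make no claim about trained networks or about the computational cost of the attacks.

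Section \ref{sec:form} sets up the problem. Section \ref{sec:main} proves the general formula, and Sections \ref{sec:compress} and \ref{sec:blind} treat compressed features and label-blind attackers. Section \ref{sec:ex} evaluates the formulas in examples.

{\bf Notations:} Logarithms are natural, $h$ is differential entropy, and $H_2$ is binary entropy. The Euclidean and Frobenius norms are written $|\cdot|$. We put $\cT=C_c^\infty(\R^d)$, $Pf=\int f\,dP$ and $\bar f(x)=\frac1n\sum_i f(x_i)$. For $\psi\in\cT^m$, $\nabla\psi$ is a $d\times m$ matrix. We write $P^n$ for a product measure, $W_2$ for the quadratic transport distance, and $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Throughout,
\[
\epsilon=n^{-1/2},\qquad \Lambda_n=\frac m2\log\frac n{2\pi e}.
\]

\section{Problem Formulation}\label{sec:form}

Let $\Theta\subset\R^m$ be open and let $P_u$, $u\in\Theta$, be probability measures on $\R^d$. The label $U$ has a density $q$ that vanishes outside a compact set $K\subset\Theta$, and $h(U)>-\infty$. Given $U=u$, the data $X$ have law $P_u^n$. An \emph{attack} is a conditional law of a perturbation $E\in(\R^d)^n$ given $(U,X)$. Its output is $Y=X+E$ and its \emph{cost} is $\Ex|E|^2=\sum_i\Ex|E_i|^2$. For $D>0$, the problem of \cite{ymx} is
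\begin{equation}
I_n(D)=\inf\{I(U;X+E):\ \Ex|E|^2\le D\}.
\end{equation}
We make three assumptions.
\begin{itemize}
\item[(A1)] For each $f\in\cT$, the map $u\mapsto P_uf$ is $C^1$. We denote its gradient by $\dot P_uf$. For $\psi\in\cT^m$, $\dot P_u\psi$ is the matrix with columns $\dot P_u\psi_k$.
\item[(A2)] The map $u\mapsto P_u$ is one-to-one on $K$, and for each $u\in K$ some $\psi\in\cT^m$ has $\det\dot P_u\psi\ne0$.
\item[(A3)] There is $L<\infty$ such that for all $u,v\in\Theta$ some probability measure $P_{u,v}$ satisfies
\[
W_2(P_u,P_{u,v})\le L|u-v|,\qquad \chi^2(P_{u,v}\|P_v)\le L^2|u-v|^2 .
\]
\end{itemize}
Regular exponential families on a relatively compact parameter set satisfy (A3) with $P_{u,v}=P_u$. A generative model $X_i=g(U,W_i)$ on a convex $\Theta$ satisfies (A1) and (A3), with $P_{u,v}=P_v$, if $g$ is $C^1$ in $u$ and $\sup_u|\partial_ug(u,W_i)|$ is square integrable. Additive noise $X_i=U+W_i$ satisfies all three assumptions for \emph{every} noise law, since no probability measure is invariant under translation along a line.

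For a feature $\psi\in\cT^m$, define its noise level and its sensitivity by
\[
a_u(\psi)=\Tr\big(\Cov_u(\psi)^{1/2}\big),\qquad b_u(\psi)=\big(P_u|\nabla\psi|^2\big)^{1/2}.
\]
For $\delta\ge0$ put
\begin{equation}\label{eq:sigma}
\sigma_\psi(u,\delta)=\frac{a_u(\psi)+\sqrt\delta\,b_u(\psi)}{m\,|\det\dot P_u\psi|^{1/m}},\qquad
\sigma(u,\delta)=\inf_{\psi\in\cT^m}\sigma_\psi(u,\delta),
\end{equation}
where $\sigma_\psi=\infty$ if the determinant vanishes. The attacker may spend more on some labels than on others. An \emph{allocation} is a Borel function $\delta:K\to(0,\infty)$ with finitely many values. We define
\begin{equation}\label{eq:Gamma}
\Gamma(D)=\sup\big\{m\,\Ex\log\sigma(U,\delta(U)):\ \delta\text{ an allocation},\ \Ex\,\delta(U)\le D\big\}.
\end{equation}

\begin{lemma}\label{lem:basic}
\emph{(i)} For $u\in\Theta$ and $f\in\cT$, we have $|\dot P_uf|\le L\Var_u(f)^{1/2}+L(P_u|\nabla f|^2)^{1/2}$.

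\emph{(ii)} The function $\sigma$ is upper semicontinuous. It is continuous, concave and nondecreasing in $\delta$. For some $C$ and all $u\in K$, we have $L^{-1}\min(1,\sqrt{\delta/m})\le\sigma(u,\delta)\le C(1+\sqrt\delta)$.

\emph{(iii)} The function $\Gamma$ is finite and concave on $(0,\infty)$, and
\begin{equation}\label{eq:lagr}
\Gamma(D)=\inf_{\lambda>0}\{\lambda D+\Ex G_\lambda(U)\},\qquad
G_\lambda(u)=\max_{0\le\delta\le m/(2\lambda)}\{m\log\sigma(u,\delta)-\lambda\delta\}.
\end{equation}
\end{lemma}

\begin{proof}
(of Lemma \ref{lem:basic}) By Taylor's formula and Cauchy--Schwarz,
\[
|P_uf-P_{u,v}f|\le L|u-v|(P_u|\nabla f|^2)^{1/2}+O(|u-v|^2),\qquad
|P_{u,v}f-P_vf|\le L|u-v|\Var_v(f)^{1/2}.
\]
Letting $v\to u$ gives (i).

The regularity claims in (ii) follow by taking the infimum in \eqref{eq:sigma}. The upper bound follows from (A2) and compactness. For the lower bound, rotate $\psi$ so that $\Cov_u(\psi)$ is diagonal, which leaves $\sigma_\psi$ unchanged. Hadamard's inequality, the AM--GM inequality and (i) then give $m|\det\dot P_u\psi|^{1/m}\le\sum_k|\dot P_u\psi_k|\le L(a_u+\sqrt m\,b_u)$.

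By (ii), $\Gamma$ is finite, nondecreasing and concave. Since $\sigma(u,\delta)/\sqrt\delta$ is nonincreasing, the maximum defining $G_\lambda$ equals the supremum over all $\delta>0$. Choose for each $u$ the best of the first $k$ positive rationals and let $k\to\infty$. This shows that $\sup_D\{\Gamma(D)-\lambda D\}=\Ex G_\lambda(U)$, and concave duality gives \eqref{eq:lagr}.
\end{proof}

\section{Adversarial Attack for Redundant Observations of a General Source}\label{sec:main}

Our main result is presented in Theorem \ref{thm:main}.

\begin{thm}\label{thm:main}
Under \emph{(A1)--(A3)}, for every $D>0$,
\begin{equation}\label{eq:main}
I_n(D)=\frac m2\log\frac n{2\pi e}+h(U)-\Gamma(D)+o(1).
\end{equation}
Moreover, for each $\kappa>0$ there is a finite list $\Psi$ of functions in $\cT$ such that, for all large $n$, every attack of cost at most $D$ satisfies $I(U;\bar\Psi(Y))\ge I_n(D)-\kappa$.
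\end{thm}

Thus doubling the number of observations asymptotically adds exactly $m/2$ bits of robust information, in every model of this class. We first prove the lower bound and then build the attack.

\subsection{Information That Survives Every Attack}

For a random vector $S\in\R^m$, let $\|S\|_*=\Tr((\Ex SS^\top)^{1/2})$. This is the nuclear norm of the map $c\mapsto c^\top S$ from $\R^m$ to $L^2$. Suppose that $\Ex|S|^2\le C$, that an event $\Omega$ has probability $1-p$, and that $\|S1_\Omega\|_*\le mt$. Conditioning on $1_\Omega$, and using the Gaussian maximum entropy bound and AM--GM, we get
\begin{equation}\label{eq:split}
h(S)\le H_2(p)+(1-p)\frac m2\log\frac{2\pi e\,t^2}{1-p}+p\,\frac m2\log\frac{2\pi eC}{p}.
\end{equation}
As $p\to0$, the right side tends to $\frac m2\log(2\pi et^2)$, locally uniformly in $t>0$.

\begin{lemma}\label{lem:local}
Let $u_0\in K$, $\det\dot P_{u_0}\psi\neq0$ and $\eta>0$. Every small enough ball $O$ around $u_0$ has the following properties. The map $u\mapsto P_u\psi$ is one-to-one on $O$. If $U\in O$ almost surely, then any attacks with bounded costs $\delta_n$ satisfy
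\[
h(U\mid\bar\psi(Y))\le-\Lambda_n+m\log\big(\sigma_\psi(u_0,\delta_n)+\eta+\eta\sqrt{\delta_n}\big)+o(1).
\]
\end{lemma}

\begin{proof}
(of Lemma \ref{lem:local}) On a small ball, $u\mapsto P_u\psi$ is a diffeomorphism. With $S=\sqrt n(\bar\psi(Y)-P_U\psi)$, a change of variables gives
\begin{equation}\label{eq:change}
h(U\mid\bar\psi(Y))\le h(S)-\tfrac m2\log n-\Ex\log|\det\dot P_U\psi| .
\end{equation}
Write $S=\xi+BE$, where
\[
\xi=\sqrt n(\bar\psi(X)-P_U\psi),\qquad B=\epsilon\,(B_1,\dots,B_n),\qquad B_i=\int_0^1\nabla\psi(X_i+tE_i)^\top dt .
\]
The operator norm of $B$ is bounded, so $\Ex|S|^2$ is bounded. Also $|B_i-\nabla\psi(X_i)^\top|\le C|E_i|$ and $\frac1n\sum_i|E_i|\le\epsilon|E|$. Hence $BB^\top-P_U[\nabla\psi^\top\nabla\psi]\to0$ in probability.

Fix $\eta'>0$, and put $A_0=\Cov_{u_0}(\psi)+\eta'\Id$ and $B_0=P_{u_0}[\nabla\psi^\top\nabla\psi]+\eta'\Id$. If $O$ is small, then $\Ex\xi\xi^\top\preceq A_0$, and the event $\Omega=\{BB^\top\preceq B_0\}$ has probability tending to one. We can write $BE1_\Omega=B_0^{1/2}E'$ with $|E'|\le|E|$. The triangle inequality and Cauchy--Schwarz for the nuclear norm give
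\[
\|S1_\Omega\|_*\le\Tr(A_0^{1/2})+\sqrt{\delta_n\Tr B_0}.
\]
Insert this in \eqref{eq:split} and \eqref{eq:change}, taking first $\eta'$ and then $O$ small.
\end{proof}

\begin{proof}
(of the lower bound in Theorem \ref{thm:main}) Fix $\lambda,\kappa>0$. The function $G_\lambda$ is bounded and upper semicontinuous on $K$. So there is a continuous $\bar G>G_\lambda$ with $\Ex\bar G(U)\le\Ex G_\lambda(U)+\kappa$.

Fix $u_0\in K$. Let $\mathcal C$ be the convex set of $\psi$ for which $\dot P_{u_0}\psi$ is symmetric positive definite with determinant at least one. Polar decomposition and scaling show that $m\sigma(u_0,\delta)=\inf_{\mathcal C}(a_{u_0}+\sqrt\delta\,b_{u_0})$. The function $(a_{u_0}(\psi)+\sqrt\delta\,b_{u_0}(\psi))e^{-\lambda\delta/m}$ is continuous, convex in $\psi$, and log-concave in $\delta\in[0,m/(2\lambda)]$. By Sion's minimax theorem \cite{sion}, a single $\psi$ satisfies $m\log\sigma_\psi(u_0,\delta)-\lambda\delta<\bar G(u_0)$ on this whole interval. For small $\eta$ and a small ball $O$ as in Lemma \ref{lem:local}, it follows that
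\begin{equation}\label{eq:ball}
m\log\big(\sigma_\psi(u_0,\delta)+\eta+\eta\sqrt\delta\big)\le\bar G(u)+\lambda\delta\qquad(u\in O\cap K,\ \delta\ge0).
\end{equation}
Here we used that the left side minus $\lambda\delta$ decreases for $\delta>m/(2\lambda)$.

Cover $K$ by finitely many such balls $O_j$, with features $\psi_j$. Let $j(u)$ be the first $j$ with $u\in O_j$. The compact set $K^2\setminus\bigcup_jO_j^2$ avoids the diagonal. By (A2), we can therefore extend the $\psi_j$ to a finite list $\Psi$ for which $u\mapsto P_u\Psi$ is one-to-one on $K$.

Under any attacks of cost at most $D$, we have $\bar\Psi(Y)-P_U\Psi\to0$ in probability. So $U$ can be estimated consistently from $\bar\Psi(Y)$. Spheres are null sets, so Fano's inequality gives $H(j(U)\mid\bar\Psi(Y))\to0$. Apply Lemma \ref{lem:local} and \eqref{eq:ball} conditionally on each value of $j(U)$ of positive probability, and average. This gives
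\[
h(U\mid\bar\Psi(Y))=H(j(U)\mid\bar\Psi(Y))+h(U\mid\bar\Psi(Y),j(U))\le-\Lambda_n+\Ex\bar G(U)+\lambda D+o(1).
\]
By \eqref{eq:lagr}, this proves the lower bound in \eqref{eq:main}. Together with the upper bound proved below, it also proves the statement about $\Psi$.
\end{proof}

\subsection{Moving the Label by Reweighting and Transport}

The attack is built from the dual of \eqref{eq:sigma}. The dual splits a change of label into a reweighting, which sampling noise supplies at no cost, and a transport, for which the attacker pays.

\begin{lemma}\label{lem:dual}
For $u\in K$ and $\delta>0$, there are $R\in\R^{m\times m}$, $s\in L^2(P_u)^m$ and $F\in L^2(P_u)^{d\times m}$ such that $|\det R|=\sigma(u,\delta)^m$, $\Cov_u(s)\preceq\Id$, $P_u|F|^2\le\delta$, and
\begin{equation}\label{eq:dual}
R^\top\dot P_uf=\Cov_u(s,f)+P_u[F^\top\nabla f]\qquad(f\in\cT).
\end{equation}
\end{lemma}

\begin{proof}
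(of Lemma \ref{lem:dual}) By (A2) and Lemma \ref{lem:basic}(i), the formula $\|M\|=\inf\{a_u(\psi)+\sqrt\delta\,b_u(\psi):\dot P_u\psi=M\}$ defines a norm on $\R^{m\times m}$. Its minimum over $|\det M|=1$ is $m\sigma$, where $\sigma=\sigma(u,\delta)$, and it is attained at some $M_0$. For every $M$ and $t>0$,
\[
m\sigma+t\|M\|\ge\|M_0+tM\|\ge m\sigma|\det(M_0+tM)|^{1/m}.
\]
Differentiate at $t=0$ and put $R^\top=\sigma M_0^{-1}$. We obtain $\Tr(R^\top\dot P_u\psi)\le a_u(\psi)+\sqrt\delta\,b_u(\psi)$ for all $\psi$.

The right side is a norm of the pair $(\psi-P_u\psi,\nabla\psi)$, namely a nuclear norm plus a multiple of an $L^2$ norm. The dual of the nuclear norm is the operator norm. By the Hahn--Banach theorem, the left side therefore equals $P_u[s^\top(\psi-P_u\psi)]+P_u\Tr(F^\top\nabla\psi)$ for some $s,F$ with $P_u[ss^\top]\preceq\Id$ and $P_u|F|^2\le\delta$. Taking $\psi$ with one nonzero coordinate gives \eqref{eq:dual}.
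\end{proof}

The objects in Lemma \ref{lem:dual} may be irregular in $x$ and in $u$, so we approximate them. A \emph{template} is a tuple $(R,\phi,\Phi,A)$ with $R$ invertible, $\phi\in\cT^m$, $\Phi\in\cT^{d\times m}$ and $0\preceq A\prec\Id$. For a measure $\nu$, write $\|f\|_\nu^2=\nu(f^2+|\nabla f|^2)$. The \emph{defect} $N(u)$ of the template is the least constant such that
\[
\big|R^\top\dot P_uf-\Cov_u(\phi,f)-P_u[\Phi^\top\nabla f]\big|\le N(u)\,\|f\|_{P_u}\qquad(f\in\cT).
\]
It is lower semicontinuous, and it is bounded on $\Theta$ by Lemma \ref{lem:basic}(i). For $u\in K$ and $z\in\R^m$, put
\[
v=u+\epsilon Rz,\qquad \tilde P=\omega P_u,\qquad\omega=\exp\big(\epsilon z^\top(\phi-P_u\phi)-c_{u,z}\big),
\]
where $c_{u,z}$ normalizes $\tilde P$. For bounded $z$, we have $nc_{u,z}=\frac12z^\top\Cov_u(\phi)z+O(\epsilon)$.

\begin{lemma}\label{lem:transport}
Fix a template and $r>0$. For all large $n$, all $u\in K$ and all $|z|\le r$, there is a probability measure $\hat P$ with
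\[
d_H(\hat P,\tilde P)\le\epsilon\beta,\qquad W_2(\hat P,P_v)\le\epsilon\big((P_u|\Phi z|^2)^{1/2}+\beta\big),
\]
where $\beta=4r\big(\int_0^1N(u+t\epsilon Rz)^2dt\big)^{1/2}+o(1)$, uniformly in $u$ and $z$.
\end{lemma}

\begin{proof}
(of Lemma \ref{lem:transport}) We use the equivalence of the dynamic and conic forms of the Hellinger--Kantorovich distance \cite[Sections 7.3 and 8.5]{lms}, in the following form. Suppose that a weakly continuous curve $(\nu_t)_{0\le t\le1}$ of finite measures solves $\partial_t\nu_t+\operatorname{div}(F_t\nu_t)=s_t\nu_t$ in distributions, with $\int_0^1\nu_t(|F_t|^2+s_t^2)\,dt\le\alpha^2$. Then there are random points $x_0,x_1\in\R^d$ and random weights $r_0,r_1\ge0$ such that $\nu_if=\Ex[r_i^2f(x_i)]$ for $i=0,1$ and all bounded Borel $f$, and
\begin{equation}\label{eq:cone}
\Ex\big[r_0^2+r_1^2-2r_0r_1\cos\min(|x_0-x_1|,\pi)\big]\le\alpha^2 .
\end{equation}

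Put $x'=x_0$ if $|x_0-x_1|\le\pi/2$, and $x'=x_1$ otherwise. Define $\hat\nu f=\Ex[r_1^2f(x')]$. In the first case, the integrand in \eqref{eq:cone} is at least $(r_0-r_1)^2$ and at least $r_1^2\sin^2|x_0-x_1|$. In the second case it is at least $r_0^2+r_1^2$. Since $d_H^2$ is subadditive and decreases under maps, $\hat\nu$ is a measure with the mass of $\nu_1$ that satisfies
\begin{equation}\label{eq:middle}
d_H(\nu_0,\hat\nu)\le\alpha,\qquad W_2(\hat\nu,\nu_1)\le2\alpha .
\end{equation}

Now let $u_t=u+t\epsilon Rz$ and $T_t(x)=x+(1-t)\epsilon\Phi(x)z$. For large $n$, $T_t$ is a diffeomorphism. Define
\[
\nu_tf=P_{u_t}f_t,\qquad f_t=\omega^{1-t}\,(f\circ T_t).
\]
This curve is weakly continuous, $\nu_1=P_v$, and $\nu_0$ is the image of $\tilde P$ under $T_0$. We have $\log\omega=\epsilon z^\top(\phi-P_{u_t}\phi)+O(\epsilon^2)$ and $\omega^{1-t}(\nabla f)\circ T_t=\nabla f_t+O(\epsilon)(|f_t|+|\nabla f_t|)$, with constants independent of $f$. Therefore
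\[
\partial_tf_t=-\epsilon z^\top\big[(\phi-P_{u_t}\phi)f_t+\Phi^\top\nabla f_t\big]+O(\epsilon^2)(|f_t|+|\nabla f_t|),\qquad\|f_t\|_{P_{u_t}}\le2\|f\|_{\nu_t}.
\]
By (A1) and Lemma \ref{lem:basic}(i), $\frac d{dt}\nu_tf=\epsilon z^\top R^\top\dot P_{u_t}f_t+P_{u_t}\partial_tf_t$. The definition of the defect now gives
\[
\Big|\frac d{dt}\nu_tf\Big|\le2\epsilon\big(rN(u_t)+O(\epsilon)\big)\|f\|_{\nu_t}.
\]
Consequently, every $f\in C_c^\infty((0,1)\times\R^d)$ satisfies
\[
\Big|\int_0^1\nu_t(\partial_tf)\,dt\Big|\le\alpha\Big(\int_0^1\|f(t,\cdot)\|_{\nu_t}^2dt\Big)^{1/2},\qquad
\alpha=2\epsilon r\Big(\int_0^1N(u_t)^2dt\Big)^{1/2}+O(\epsilon^2).
\]
The Riesz representation theorem supplies the fields $F_t$ and $s_t$, so \eqref{eq:middle} applies.

Let $\hat P$ be the image of $\hat\nu$ under $T_0^{-1}$. Then $d_H(\hat P,\tilde P)\le\alpha$ and $W_2(\hat P,P_v)\le\epsilon(\hat P|\Phi z|^2)^{1/2}+2\alpha$. Finally, $\hat P$ is within $O(\epsilon)$ of $P_u$ in total variation, so $\hat P|\Phi z|^2=P_u|\Phi z|^2+O(\epsilon)$.
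\end{proof}

\subsection{Error Amplification Algorithm}

Fix a template, a radius $r$, and $\tau>0$ with $L^2m\tau^2\le\log2$. Let $\Pi=\Pi_{u,z}$ be an optimal coupling of $\hat P$ and $P_v$. All couplings and intermediate laws are chosen measurably in their parameters, up to null sets. The Jankov--von Neumann selection theorem allows this, because the conditions on them are Borel.

Let $\gamma$ and $\gamma_A$ be the densities of $\mathcal N(0,\Id)$ and $\mathcal N(0,\Id-A)$, and put $w=\gamma_A/\gamma(0)$. For samples $x$ and $y$, put
\[
\xi=\sqrt n(\bar\phi(x)-P_u\phi),\qquad\zeta=\sqrt n(\bar\phi(y)-P_v\phi).
\]
Completing the square gives $\gamma_A(z-\xi)=\gamma(z)w(\xi-Az)e^{z^\top\xi-z^\top Az/2}$. Hence
\begin{equation}\label{eq:square}
\gamma_A(z-\xi)\,P_u^n(dx)=\gamma(z)\,w(\xi-Az)\,e^{nc_{u,z}-z^\top Az/2}\,\tilde P^n(dx).
\end{equation}
In words, if the attacker draws $z$ near the realized fluctuation $\xi$, then given $z$ the sample already looks like a weighted sample from $\tilde P$. After transport, the weight will be close to $w(\zeta)$, which is a function of $(v,y)$ alone. To make this exact, we keep the smaller of two weights. Define
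\[
w_1=w(\zeta),\qquad w_2=w(\xi-Az)\,e^{nc_{u,z}-z^\top Az/2}\min\Big(1,\frac{d\tilde P^n}{d\hat P^n}(x)\Big),
\]
where the derivative is that of the absolutely continuous part, and set
\begin{equation}\label{eq:Q}
\mathbb Q(du,dz,dx,dy)=\min(w_1,w_2)\,q(u)\gamma(z)1_{|z|\le r}\,du\,dz\,\Pi^n(dx,dy).
\end{equation}
By \eqref{eq:square}, the $(u,x)$ marginal of $\mathbb Q$ is $p_{\rm acc}(u,x)\,q(u)\,du\,P_u^n(dx)$ for some $p_{\rm acc}\le1$. So Algorithm \ref{alg} is a valid attack. We denote its success event by $\cS$.

\begin{algorithm}[h]
\caption{Error amplification attack.}\label{alg}
\begin{algorithmic}[1]
\STATE Input: label $U$ and data $X$. Declare success with probability $p_{\rm acc}(U,X)$.
\STATE On success, draw $(Z,Y)$ from the conditional law of $\mathbb Q$ given $(U,X)$, and put $V=U+\epsilon RZ$.
\STATE On failure, put $Z=0$ and draw $V$ uniformly from $U+[0,\epsilon\tau]^m$. Move each $X_i$ independently to $Y_i$ by an optimal coupling of $P_U$ and $P_{U,V}$.
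\STATE Return $Y$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:attack}
Fix $\theta,\kappa\in(0,1)$, $M\geq1$ and a finite set $\cF\subset\cT$. There are $\tau,r,\eta>0$ with the following property. Suppose that a prior and a template satisfy, almost surely,
\begin{equation}\label{eq:accurate}
A\preceq(1-\theta)\Id,\quad\big|\log|\det R|\big|\le M,\quad P_U|\Phi|^2\le M,\quad N(U)\le\eta,\quad|\Cov_U(\phi)-A|\le\eta .
\end{equation}
Then, for all large $n$, Algorithm \ref{alg} satisfies:
\begin{itemize}
\item[(i)] $\Ex|Y-X|^2\le\Ex P_U|\Phi|^2+\kappa$.
\item[(ii)] $I(U;V,Y)\le\Lambda_n+h(U)-\log|\det R|+\kappa$.
\item[(iii)] $\Ex|Z|^2\le m+\kappa$. With probability at least $1-\kappa$, the event $\cS$ occurs and every $f\in\cF$ satisfies
\[
\big|\sqrt n(\bar f(Y)-\bar f(X))-Z^\top(R^\top\dot P_Uf-\Cov_U(\phi,f))\big|\le\kappa .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(of Lemma \ref{lem:attack}) We take $\eta\le1/2$. Constants $C$ depend only on $m,\theta,M,r$ and $\cF$. The terms $o(1)$ and $O(\epsilon)$ may also depend on the template and the prior. Since $N$ is bounded and translation of $q$ is continuous in $L^1$,
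\begin{equation}\label{eq:beta}
\limsup_{n\to\infty}\int\!\!\int_{|z|\le r}\beta^2\,q(u)\gamma(z)\,dz\,du\le16r^2\,\Ex N(U)^2\le C\eta^2 .
\end{equation}

\emph{Step 1: the two weights are close.} Fix $u$ satisfying \eqref{eq:accurate}, $|z|\le r$ and $f\in\cT$. Under $\Pi^n$, the variable $\sqrt n(\bar f(y)-\bar f(x))$ has mean $\sqrt n(P_vf-\hat Pf)$ and variance at most $\Pi|f(y_1)-f(x_1)|^2=O(\epsilon^2)$. We have $\sqrt n(\tilde Pf-P_uf)=z^\top\Cov_u(\phi,f)+O(\epsilon)$. With $f_0=f-P_uf$, Cauchy--Schwarz gives
\[
|\hat Pf-\tilde Pf|\le d_H(\hat P,\tilde P)\big((\hat Pf_0^2)^{1/2}+(\tilde Pf_0^2)^{1/2}\big).
\]
Both second moments equal $\Var_u(f)+O(\epsilon)$. Thus
\begin{equation}\label{eq:shift}
\int\big|\sqrt n(\bar f(y)-\bar f(x))-\sqrt n(P_vf-P_uf)+z^\top\Cov_u(\phi,f)\big|\,d\Pi^n\le2\beta\Var_u(f)^{1/2}+o(1).
\end{equation}
The coordinates of $\phi$ have variance at most $2$. Applying \eqref{eq:shift} to them gives $\int|\zeta-(\xi-Az)|\,d\Pi^n\le C(\eta+\beta)+o(1)$.

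The function $w$ is bounded and Lipschitz with constant $C$. The exponential factor in $w_2$ is within $C\eta+o(1)$ of one. The last factor in $w_2$ has $L^1(\hat P^n)$ distance at most $d_H(\hat P^n,\tilde P^n)\le\beta$ from one. Therefore
\begin{equation}\label{eq:weights}
\int|w_1-w_2|\,d\Pi^n\le C(\eta+\beta)+o(1).
\end{equation}
The central limit theorem for uniformly bounded summands gives, uniformly in $u$ and $z$,
\begin{equation}\label{eq:wbar}
\bar w(v):=\int w(\zeta)\,dP_v^n=\det(\Id-A+\Cov_u(\phi))^{-1/2}+o(1),\qquad|\bar w(v)-1|\le C\eta+o(1).
\end{equation}
By \eqref{eq:beta}, \eqref{eq:weights} and \eqref{eq:wbar}, the $z$ marginal of $\mathbb Q$ is within $C\eta+o(1)$ of $\gamma(z)1_{|z|\le r}dz$ in total variation. Hence the failure probability $p$ and the difference $\Ex|Z|^2-m$ can be made as small as we wish, by taking first $r$ large, then $\eta$ small, and then $n$ large.

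We also have $\sqrt n(P_vf-P_uf)=z^\top R^\top\dot P_uf+o(1)$ and $w_1\le C$. So (iii) follows from \eqref{eq:beta}, \eqref{eq:shift} and Markov's inequality.

\emph{Step 2: the cost.} Deleting one summand from $\zeta$ changes $w_1$ by $O(\epsilon)$, and makes it independent of the corresponding pair $(x_i,y_i)$. Hence
\[
\int|y-x|^2w_1\,d\Pi^n=nW_2^2(\hat P,P_v)\big(\bar w(v)+O(\epsilon)\big).
\]
Use Lemma \ref{lem:transport}, \eqref{eq:beta}, \eqref{eq:wbar} and the identity $\int P_u|\Phi z|^2\gamma(z)\,dz=P_u|\Phi|^2$. They show that success contributes at most $\Ex P_U|\Phi|^2+C\eta+o(1)$ to the cost. Failure contributes at most the cost of always running line 3, which is at most $L^2m\tau^2$. This proves (i) for small $\tau$ and $\eta$.

\emph{Step 3: the information.} Let $q_V$ be the density of $V$. Define a reference law for $(1_{\cS},V,Y)$ by
\[
(1-p)\,q_V(v)\,dv\,\frac{w(\zeta)}{\bar w(v)}P_v^n(dy)\ \text{ on success},\qquad p\,q_V(v)\,dv\,P_v^n(dy)\ \text{ on failure}.
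\]
The information $I(U;V,Y)$ is at most the relative entropy of $(U,1_{\cS},V,Y)$ with respect to the product of the prior and this law. Since $\min(w_1,w_2)\le w_1$ and $1-p_{\rm acc}\le1$, the corresponding density is at most
\[
\frac{\bar w(V)\gamma(Z)}{(1-p)\,q_V(V)\,\epsilon^m|\det R|}\ \text{ on }\cS,\qquad
\frac{\Xi}{p\,q_V(V)(\epsilon\tau)^m}\ \text{ on }\cS^c,\qquad\text{where }\Xi=\frac{dP_{U,V}^n}{dP_V^n}(Y).
\]
By (A3), $\Ex[\Xi;\cS^c]\le(1+L^2m\tau^2/n)^n\le2$. Jensen's inequality then gives
\begin{equation}\label{eq:info}
I(U;V,Y)\le\frac m2\log n+h(V)+H_2(p)+\Ex\Big[\log\frac{\bar w(V)\gamma(Z)}{|\det R|};\cS\Big]+p\log\frac2{p\tau^m}.
\end{equation}
We have $|V-U|=O(\epsilon)$, and entropy is weakly upper semicontinuous on bounded sets. So $\limsup h(V)\le h(U)$. Moreover, $\Ex[\log\gamma(Z);\cS]=-\frac m2(1-p)\log2\pi-\frac12\Ex|Z|^2$. Choose $\tau$, $r$ and $\eta$ in this order. Then Step 1 and \eqref{eq:info} give (ii).
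\end{proof}

\begin{proof}
(of the upper bound in Theorem \ref{thm:main}) Fix an allocation with $\Ex\,\delta(U)<D$, and fix $\theta\in(0,1)$. Put $l(u)=m\log((1-\theta)\sigma(u,\delta(u)))$, which is bounded on $K$. Let $M$ bound both $\delta$ and $|l|+1$. For small $\kappa$, take $\eta$ from Lemma \ref{lem:attack}, with $\cF$ empty.

Consider the countable family of templates in which $R$ and $A$ are rational and the entries of $\phi$ and $\Phi$ lie in a fixed countable, uniformly dense subset of $\cT$. For each $u\in K$, multiply $(R,s,F)$ of Lemma \ref{lem:dual} by $1-\theta$ and approximate, in $L^2(P_u)$ for $s$ and $F$. By Lemma \ref{lem:basic}(i), some template in the family then satisfies \eqref{eq:accurate} at $u$, together with
\[
P_u|\Phi|^2\le\delta(u),\qquad\big|\log|\det R|-l(u)\big|\le\kappa .
\]
These conditions are Borel in $u$. So $K$ has a finite Borel partition $K_0,K_1,\dots,K_k$ such that $\mathbb P(U\in K_0)\le\kappa$ and one template works on all of $K_j$, for each $j\ge1$.

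Let $j(U)$ be the index of the cell containing $U$. If $j(U)\ge1$, run Algorithm \ref{alg} with the template of that cell. On $K_0$, always run line 3, with $L^2m\tau^2=\log2$. There the conditional cost is at most one, and \eqref{eq:info} holds with $p=1$. The total cost is at most $\Ex\,\delta(U)+2\kappa\le D$.

Put $T=(j(U),V,Y)$. Apply Lemma \ref{lem:attack} to the conditional priors, and use $h(U)=H(j(U))+h(U\mid j(U))$. For large $n$ we obtain
\begin{equation}\label{eq:upper}
I(U;Y)\le I(U;T)=H(j(U))+I(U;V,Y\mid j(U))\le\Lambda_n+h(U)-\Ex\,l(U)+C\kappa,
\end{equation}
with $C$ independent of $\kappa$. Let $\kappa\to0$ and $\theta\to0$, and optimize the allocation. Since $\Gamma$ is continuous, \eqref{eq:main} follows.
\end{proof}

\subsection{When Fragility Is Unavoidable}

For $m=1$, the quantity $\sigma(u,0)^{-2}=\sup_f(\dot P_uf)^2/\Var_u(f)$ is the Fisher information in variational form, and it may be infinite. In general, $\sigma(u,0)^{-2m}$ plays the role of the Fisher determinant. Put $\Gamma(0)=m\,\Ex\log\sigma(U,0)\in[-\infty,\infty)$.

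\begin{cor}\label{cor:fragile}
If $\Gamma(0)=-\infty$, then $I(U;X)-I_n(D)\to\infty$ for every $D>0$. If instead the model has a centered, square integrable score and satisfies \eqref{eq:cb} with a finite constant, then this loss converges to $\Gamma(D)-\Gamma(0)$, which tends to zero with $D$.
\end{cor}

\begin{proof}
(of Corollary \ref{cor:fragile}) By \eqref{eq:lagr}, $\Gamma(0)\le\Gamma(D)\le\lambda D+m\,\Ex\log\sigma(U,m/(2\lambda))$. Letting $D\to0$ and then $\lambda\to\infty$ shows that $\Gamma(D)\to\Gamma(0)$. Since $I(U;X)\ge I_n(D')$, the lower limit of the loss is at least $\Gamma(D)-\Gamma(D')$ for every $D'>0$. This proves the first claim.

If there is a score $\ell_u$, then $\dot P_u\psi=\Cov_u(\ell_u,\psi)$. Hence
\[
|\det\dot P_u\psi|^2\le\det J_u\,\det\Cov_u(\psi)\le\det J_u\,(a_u(\psi)/m)^{2m},
\]
with equality in the limit $\psi\to J_u^{-1/2}\ell_u$. Thus $\sigma(u,0)^{-2m}=\det J_u$, and the second claim follows from \eqref{eq:cb} and \eqref{eq:main}.
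\end{proof}

Sharp edges and thin supports can give clean data far more than $\frac m2\log n$ nats. An arbitrarily small total budget removes all but a bounded part of this excess, whatever decision system is used.

\section{Adversarial Attacks Over Compressed Features}\label{sec:compress}

We now turn to the feature compression hypothesis. Let $m=1$. Suppose that $P_u$ has a positive density $p_u(x)$ that is smooth in $(u,x)$. Suppose also that the score $\ell_u=\partial_u\log p_u$ satisfies $P_u\ell_u=0$ and $0<J_u=P_u\ell_u^2<\infty$.

We call a sequence of uniformly bounded scalar features $T_n$ \emph{efficient} if, for every $u\in K$,
\begin{equation}\label{eq:eff}
\sqrt n(T_n(X)-u)-\frac1{J_u\sqrt n}\sum_i\ell_u(X_i)\to0\quad\text{in probability under }P_u^n .
\end{equation}
Such a feature keeps a single number and is asymptotically optimal on clean data. Under the usual regularity conditions, the maximum likelihood estimator and the posterior mean are efficient. So is the minimal sufficient statistic of an exponential family, after reparametrization and clipping.

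A real number can encode the whole sample in its digits. We therefore read the feature at finite precision, as $T_n^\tau=T_n(Y)+\epsilon\tau Z_0$, where $Z_0$ is an independent standard normal variable and $\tau>0$ is arbitrarily small. Define $\Gamma_{\rm eff}$ as in \eqref{eq:Gamma}, with $\sigma$ replaced by
\[
\sigma_{\rm eff}(u,\delta)=J_u^{-1/2}+\sqrt\delta\,J_u^{-1}\big(P_u|\nabla\ell_u|^2\big)^{1/2}\in(0,\infty].
\]

\begin{thm}\label{thm:compress}
For every efficient $T_n$, every $D>0$ and every $\tau>0$,
\[
\liminf_{n\to\infty}\Big[I_n(D)-\inf_{\Ex|E|^2\le D}I(U;T_n^\tau)\Big]\ge\Gamma_{\rm eff}(D)-\Gamma(D).
\]
The right side is strictly positive unless, for almost every $u$ under the prior, there is a constant $\mu_u$ with
\begin{equation}\label{eq:eigen}
-\operatorname{div}(p_u\nabla\ell_u)=\mu_u\,p_u\ell_u .
\end{equation}
For additive noise on $\R$, it is strictly positive unless the noise is Gaussian.
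\end{thm}

\begin{proof}
(of Theorem \ref{thm:compress}) Fix an allocation with $\Ex\,\delta(U)<D$. Choose a Borel map $u\mapsto\Phi_u\in\cT^d$ with finitely many values, such that $P_u|\Phi_u|^2\le\delta(u)$ and $c_u:=J_u^{-1}P_u[\Phi_u^\top\nabla\ell_u]\ge0$. Let $[\,\cdot\,]$ denote rounding toward zero onto a finite grid containing zero. We attack by
\[
Y_i=X_i+\epsilon[\xi]\,\Phi_U(X_i),\qquad\xi=(nJ_U)^{-1/2}\sum_i\ell_U(X_i).
\]
By bounded convergence, the cost is below $D$ for large $n$.

Fix $u$. For each grid point $z$, the image of $P_u$ under $x\mapsto x+\epsilon z\Phi_u(x)$ has density $p_u(1+O(\epsilon))$, uniformly in $x$. Its $n$-fold product therefore has bounded $\chi^2$ divergence from $P_u^n$. The law of $Y$ given $U=u$ is dominated by the sum of these finitely many products. Hence \eqref{eq:eff} also holds with $Y$ in place of $X$. Taylor's formula and the central limit theorem now show that $\sqrt n(T_n(Y)-u)$ converges in law to $J_u^{-1/2}Z_1+c_u[Z_1]$, with $Z_1$ standard normal.

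The quantity $h(S+\tau Z_0)=I(S;S+\tau Z_0)+h(\tau Z_0)$ is bounded below and is weakly lower semicontinuous in the law of $S$. Also $T_n^\tau\to U$ in $L^2$, so $\limsup h(T_n^\tau)\le h(U)$. Apply Fatou's lemma to $h(T_n^\tau\mid U)$, first as $n\to\infty$ and then as the grid becomes dense in $\R$. This gives
\[
\limsup_{n\to\infty}\Big[\inf_{\Ex|E|^2\le D}I(U;T_n^\tau)-\Lambda_n\Big]\le h(U)-\frac12\Ex\log\big((J_U^{-1/2}+c_U)^2+\tau^2\big).
\]
Choose $\Phi_u$ as the best admissible field among more and more members of a countable dense family. Then $J_u^{-1/2}+c_u$ increases to $\sigma_{\rm eff}(u,\delta(u))$. Monotone convergence, optimization of the allocation and Theorem \ref{thm:main} prove the inequality.

If $P_u|\nabla\ell_u|^2<\infty$, then cutoff approximates $\ell_u$ by elements of $\cT$ in $\|\cdot\|_{P_u}$. So $\sigma\le\sigma_{\rm eff}$. Suppose that $\Gamma_{\rm eff}(D)=\Gamma(D)$. Then $\sigma_{\rm eff}$ is almost surely finite, and $\Gamma_{\rm eff}$ is finite and concave. It is unbounded because $\ell_u$ is not constant, so it has a supergradient $\lambda>0$ at $D$. As in Lemma \ref{lem:basic},
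\[
\Gamma(D)\le\lambda D+\Ex\max_\delta\{\log\sigma(U,\delta)-\lambda\delta\}\le\lambda D+\Ex\max_\delta\{\log\sigma_{\rm eff}(U,\delta)-\lambda\delta\}=\Gamma_{\rm eff}(D).
\]
The two maxima therefore agree almost surely. A maximizer $\delta$ of the first also maximizes the second, and $\sigma=\sigma_{\rm eff}$ there. We have $\delta>0$, because $\sigma_{\rm eff}$ has infinite slope at zero. Thus $\ell_u/J_u$ minimizes $a_u+\sqrt\delta\,b_u$ subject to $P_u[\ell_u\psi]=1$. It also minimizes $a_u$ alone, so it is stationary for $b_u$. This says that $P_u[\nabla\ell_u^\top\nabla f]=\mu_uP_u[\ell_uf]$ for all $f\in\cT$, which is \eqref{eq:eigen}.

For additive noise with density $p$ and $\ell=-p'/p$, equation \eqref{eq:eigen} reads $(p\ell')'=\mu p'$. So $\ell'=\mu+c/p$ for a constant $c$. Since $\int p\,\ell'^2<\infty$ and $\int1/p=\infty$, we get $c=0$. Hence $\ell$ is affine and $p$ is Gaussian.
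\end{proof}

Theorem \ref{thm:compress} confirms the hypothesis in these models, and Theorem \ref{thm:main} refines it. A fixed number of suitably chosen features keeps all but $\kappa$ nats of the robust information. The loss comes from choosing the features for their performance on clean data.

\section{Adversarial Attacks Without Access to the Label}\label{sec:blind}

Error amplification uses the label to find the direction of the sampling error. An attack is \emph{label-blind} if $E$ is conditionally independent of $U$ given $X$. Let $I_n^{\rm bl}(D)$ be the infimum of $I(U;Y)$ over label-blind attacks of cost at most $D$.

We consider $X_i=U+W_i$ on $\R$. The noise has a positive smooth density $p$, with $\ell=-p'/p$ and $J=\|\ell\|^2<\infty$. In this section, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(p)$. We assume that the prior $q$ is absolutely continuous on $\R$, with finite Fisher information $J_q$. Let $\psi^\perp$ be the component of $\psi$ orthogonal to $1$ and $\ell$, and put
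\begin{equation}\label{eq:rho}
\rho(D)=\inf\big\{\|\psi^\perp\|+\sqrt D\,\|\psi'\|:\ \psi\in\cT,\ \langle\psi,\ell\rangle=1\big\}.
\end{equation}

\begin{thm}\label{thm:blind}
For every $D>0$,
\[
I_n^{\rm bl}(D)=\frac12\log\frac n{2\pi e}+h(U)-\frac12\log\big(J^{-1}+\rho(D)^2\big)+o(1).
\]
If $\|\ell'\|<\infty$, then $\rho(D)$ is at most $\sqrt D\|\ell'\|/J$, the value given by the score $\psi=\ell/J$. Equality holds if and only if
\[
D\le D_c:=\frac{\|\ell'\|^2}{\|\varphi\|^2}\in[0,\infty],\qquad\text{where }\varphi=\ell\ell'-\ell''-\frac{\|\ell'\|^2}J\,\ell .
\]
\end{thm}

\begin{proof}
(of Theorem \ref{thm:blind}) Put $\Delta=\epsilon J^{-1}\sum_i\ell(W_i)$. Then $\Ex\Delta^2=1/J$, and $\Delta^2$ is uniformly integrable by the central limit theorem. The derivative of the posterior density integrates to zero, so $\Ex[\sum_i\ell(W_i)+q'(U)/q(U)\mid X]=0$. Hence
\begin{equation}\label{eq:orth}
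\Ex[\Delta\mid X]\to0\quad\text{in }L^2 .
\end{equation}

\emph{Lower bound.} Fix $\psi$ as in \eqref{eq:rho} and $\eta>0$. Partition $K$ by short intervals, and on the interval with center $u_j$ use the feature $\psi(\cdot-u_j)$. Condition on that interval, call the conditional cost $\delta_j$, and take $S,\xi,B,\Omega$ from the proof of Lemma \ref{lem:local}. Write $S=\Delta+(\xi-\Delta)+BE$. As the interval shrinks, $\Ex(\xi-\Delta)^2\to\|\psi^\perp\|^2$ and $\Ex[\Delta(\xi-\Delta)]\to0$, uniformly in $n$.

The variable $BE$ is a function of $(X,Y)$ and is bounded in $L^2$. The event that $U$ lies in the interval and $\Omega$ occurs differs from an $X$-measurable event by probability $o(1)$. Since the attack is label-blind, \eqref{eq:orth} and uniform integrability give $\Ex[\Delta\,BE;\Omega]\to0$. For short intervals, it follows that
\[
\Ex[S^2;\Omega]\le J^{-1}+\big(\|\psi^\perp\|+\sqrt{\delta_j}\,\|\psi'\|\big)^2+\eta(1+\delta_j)+o(1).
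\]
The right side is concave and increasing in $\delta_j$. Apply \eqref{eq:split} and \eqref{eq:change}, and combine the intervals by Fano's inequality as in Theorem \ref{thm:main}. Jensen's inequality replaces $\delta_j$ by $D$. Shrinking the intervals, letting $\eta\to0$ and optimizing $\psi$ gives the lower bound.

\emph{Upper bound.} Efroimovich's inequality \cite{efro} states that $e^{2h(U\mid X)}\ge2\pi e/(nJ+J_q)$. Thus
\begin{equation}\label{eq:efro}
I(U;X)\le\Lambda_n+h(U)+\tfrac12\log J+o(1),
\end{equation}
and we may assume that $\rho=\rho(D)>0$. For all $\psi\in\cT$ we have $\rho\langle\psi,\ell\rangle\le\|\psi^\perp\|+\sqrt D\|\psi'\|$. The Hahn--Banach theorem and translation give \eqref{eq:dual} at each $u$, with $R=\rho$, $\Var_u(s)\le1$ and $P_uF^2\le D$. In addition, $s$ is now orthogonal to $1$ and to $\ell_u=\ell(\cdot-u)$. Multiply the triple by $1-\theta$, so that $R=(1-\theta)\rho$.

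By compactness, there are a finite set $\cF\subset\cT$ and a Borel choice $f_u\in\cF$ with $P_u(f_u-\ell_u/J)^2<\theta^2$ on $K$. Then $|\dot P_uf_u-1|\le\theta\sqrt J$ and $|\Cov_u(s,f_u)|<\theta$. Build the partition and the attack of Theorem \ref{thm:main} with this $\cF$, this fixed $R$, and $\delta\equiv(1-\theta)D$. On each $K_j$ with $j\ge1$, we also require that $f_u$ is constant and that $|\Cov_u(\phi,f_u)|\le\theta$.

The attacker draws $U'$ from the posterior given $X$ and runs this attack on $(U',X)$. This is label-blind. Since $(U',X)$ has the law of $(U,X)$, the cost is at most $D$, and \eqref{eq:upper} gives
\begin{equation}\label{eq:first}
h(U'\mid T)\ge-\Lambda_n+\log R-C\kappa,\qquad T=(j(U'),V,Y).
\end{equation}

We next bound $h(U'\mid U,T)$. Let $f=f_{U'}$ and $S=\sqrt n(\bar f(Y)-P_Uf)$, with $S=0$ if $j(U')=0$. Then $S$ is a function of $(U,T)$. A consistent estimator based on $X$ is close to both $U$ and $U'$, so $U'-U\to0$ in probability. They have the same fixed law, so Lusin's theorem gives $\mathbb P(f_{U'}\ne f_U)\to0$. Hence $\sqrt n(\bar f(X)-P_Uf)$ is within $\theta+o(1)$ of $\Delta$ in $L^2$. By Lemma \ref{lem:attack}(iii), on an event $\Omega$ of probability at least $1-2\kappa$,
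\[
\sqrt n(V-U')=RZ,\qquad S=\Delta+RZ+\text{an error of $L^2$ norm }O(\theta+\kappa).
\]
By \eqref{eq:orth}, $\Ex[Z\Delta]\to0$. Put $c=JR^2/(1+JR^2)$ and $S'=\sqrt n(V-U')-cS$. For large $n$,
\[
\Ex[S'^2;\Omega]\le(1-c)^2R^2+\frac{c^2}J+O(\theta+\kappa)=\frac{R^2}{1+JR^2}+O(\theta+\kappa).
\]
The functions in $\cF$ are Lipschitz, so $\Ex S'^2$ has a bound independent of $n$ and $\kappa$. We also have $h(U'\mid U,T)\le h(S')-\frac12\log n$. Thus \eqref{eq:split} and \eqref{eq:first} give $I(U;U'\mid T)\ge\frac12\log(1+J\rho^2)$, up to an error that vanishes as $n\to\infty$, then $\kappa\to0$, and then $\theta\to0$. By data processing,
\[
I(U;Y)\le I(U;T)\le I(U;X)-I(U;U'\mid T).
\]
The upper bound now follows from \eqref{eq:efro}.

\emph{The threshold.} The functional in \eqref{eq:rho} is convex and continuous on the Sobolev space $H^1(p)$, in which $\cT$ is dense. For $\psi\in\cT$, integration by parts gives
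\begin{equation}\label{eq:parts}
\langle\varphi,\psi\rangle=\langle\ell',\psi'\rangle-J^{-1}\|\ell'\|^2\langle\ell,\psi\rangle .
\end{equation}
So the one-sided derivative at $\ell/J$, in the feasible direction $\psi-\langle\psi,\ell\rangle\ell/J$, is $\|\psi^\perp\|+\sqrt D\langle\varphi,\psi\rangle/\|\ell'\|$. The score is therefore optimal if and only if $\sqrt D\,|\langle\varphi,\psi\rangle|\le\|\ell'\|\,\|\psi^\perp\|$ for all $\psi\in\cT$. This condition implies $\sqrt D\|\varphi\|\le\|\ell'\|$. Conversely, suppose that $\sqrt D\|\varphi\|\le\|\ell'\|$. Then \eqref{eq:parts} extends to $\psi=1$ and $\psi=\ell$, and shows that $\varphi$ is orthogonal to both. The condition follows by Cauchy--Schwarz.
\end{proof}

Theorems \ref{thm:compress} and \ref{thm:blind} show that the conflict between efficiency and robustness depends on what the attacker knows. For non-Gaussian noise, an attacker who knows the label makes the score suboptimal at every positive budget. A label-blind attacker does so only above $D_c$.

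\section{Worked Examples}\label{sec:ex}

For additive noise on $\R$, $\sigma$ does not depend on $u$, so concavity gives $\Gamma(D)=\log\sigma(D)$. Cauchy--Schwarz and cutoffs of $\psi(x)=x$ show that
\begin{equation}\label{eq:sandwich}
J^{-1/2}+\sqrt D\le\sigma(D)\le\Var(W)^{1/2}+\sqrt D .
\end{equation}
For Gaussian noise the two sides agree. This matches the high-resolution limit of \cite[Theorem 3.1]{ymx}.

\emph{Uniform noise.} Let $W$ be uniform on $[-1,1]$. We use $(a+\sqrt Db)^2=\inf_{k>0}(1+Dk^2)(a^2+b^2/k^2)$. The second factor is the kind of quadratic functional studied in \cite{jygs}. For $g(x)=\sinh kx$, integration by parts gives
\[
\Cov(\psi(W),g(W))+k^{-2}\,\Ex[\psi'(W)g'(W)]=k^{-1}\cosh k\;\Ex\psi'(W).
\]
So a multiple of $g$ minimizes $a^2+b^2/k^2$ subject to $\Ex\psi'(W)=1$, and
\[
\sigma(D)^2=\min_{k>0}\frac{1+Dk^2}{k\tanh k},\qquad\sigma(D)^2\sim2\sqrt D\quad(D\to0).
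\]
For a uniform prior on an interval, the clean posterior is uniform on an interval of length of order $1/n$, and $I(U;X)=\log n+O(1)$. Every positive budget therefore destroys asymptotically half of the information.

\emph{Nearly Gaussian noise.} Let $p(x)\propto\exp(-x^2/2+k^{-3/2}\cos kx)$, so that $\ell(x)=x+k^{-1/2}\sin kx$. As $k\to\infty$, both $J$ and $\Var(W)$ tend to one, while $\|\ell'\|^2\sim k/2$. By \eqref{eq:sandwich}, the gap in Theorem \ref{thm:compress} is $\frac12\log k+O(1)$. An efficient feature must use the ripple. It gains a vanishing amount of Fisher information from it, and loses an unbounded amount of mutual information under attack. The ripple is a non-robust feature in the sense of \cite{ilyas}.

\emph{Logistic noise.} Here $\ell(x)=\tanh(x/2)$, and $\ell(W)$ is uniform on $[-1,1]$. Direct computation gives $J=1/3$, $\|\ell'\|^2=2/15$, $\varphi=\frac35\ell-\ell^3$ and $\|\varphi\|^2=4/175$. Hence $D_c=35/6$, and
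\[
I_n^{\rm bl}(D)=\frac12\log\frac{n}{2\pi e\,(3+6D/5)}+h(U)+o(1)\qquad(0<D\le35/6).
\]
For every larger budget, a feature other than the score gives a strictly larger constant.

\end{document}
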